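# Regression with $\ell_\infty$ Guarantee: Optimal Row Count in Input-Sparsity Time, and Tensors of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $x^*$ be the least-squares solution for $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$. The goal is to recover, from an oblivious sketch $(SA,Sb)$, a vector $x'$ with
$$\|x'-x^*\|_\infty\le \frac{\epsilon}{\sqrt d}\cdot\|Ax^*-b\|_2\cdot\|A^\dagger\|.$$
Song, Ye, Yin and Zhang stated that the subsampled randomized Hadamard transform (SRHT) achieves this with $O(\epsilon^{-2}d\log^3(n/\delta))$ rows and $O(nd\log n)$ sketching time.

We achieve it with the optimal $O(\epsilon^{-2}d\log d)$ rows and failure probability $1/\mathrm{poly}(d)$, in total time $O(\mathrm{nnz}(A)+n+d^\omega+\epsilon^{-2}d^{2+\gamma})$ for any constant $\gamma>0$. No logarithm multiplies the input size. We also obtain the optimal row count for tensor products of every order, with a sketch that acts on their factors in nearly linear time. For ridge regression, the statistical dimension replaces $d$ outside the logarithm.

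Our decoder takes medians along an iteration run on the sketch. For SRHT a change of decoder is necessary: we show that sketch-and-solve fails at the stated row count, while our decoder succeeds on the same sketch with $O(\epsilon^{-2}d\log(n/\delta)\log(1/\delta))$ rows.

## 1 Introduction

Sketching compresses a tall regression problem to $(SA,Sb)$, where $S\in\mathbb R^{m\times n}$ is drawn without looking at the data. The usual decoder, *sketch-and-solve*, returns $\arg\min_x\|SAx-Sb\|_2$. A subspace embedding controls its Euclidean error, but does not prevent all of that error from landing on one coordinate. Price, Song and Woodruff [PSW17] therefore asked for the *$\ell_\infty$ guarantee*
$$\|x'-x^*\|_\infty\le \frac{\epsilon}{\sqrt d}\,\|Ax^*-b\|_2\,\|A^\dagger\|. \tag{1}$$
It follows by a union bound if, for every fixed $a\in\mathbb R^d$, one has an estimate that with high probability satisfies
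$$|\mathrm{est}(a)-\langle a,x^*\rangle|\le \frac{\epsilon}{\sqrt d}\,\|a\|_2\,\|Ax^*-b\|_2\,\|A^\dagger\|. \tag{2}$$

Gaussian sketches achieve (1) with $O(\epsilon^{-2}d\log d)$ rows, but are slow. Applying a CountSketch with $\epsilon^{-2}d^{O(c)}$ rows first gives time $O(\mathrm{nnz}(A))+\mathrm{poly}(d/\epsilon)$ and failure probability $d^{-c}$ [PSW17]. For SRHT, [PSW17] stated a bound of $\epsilon^{-2}d^{1+o(1)}$ rows. The main theorem of Song, Ye, Yin and Zhang [SYYZ23] lowers this to $O(\epsilon^{-2}d\log^3(n/\delta))$ for $n\le\exp(d)$. They also treat Kronecker products of two matrices.

The argument of [SYYZ23] applies the oblivious coordinate-wise embedding (OCE) property of [SY21] to a vector that depends on $S$. A preprint of Song and Zhang [SZ26], which we quote from memory, points out this gap. It gives a different sketch with $O(\epsilon^{-2}d\log d)$ rows and sketching time $\widetilde O(nd+\epsilon^{-2}d^4)$. In fact the SRHT statement itself is false: Proposition C.1 exhibits a coordinate error of order $(d/m)^2$. With independently sampled rows, the same example contradicts the SRHT bound of [PSW17].

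We avoid this dependence by cutting the sketch into independent blocks and using each block for one preconditioned gradient step. Our core lemma shows that the *median of consecutive iterates* has exponentially small failure probability, even if the blocks have only two bounded moments. We use the lemma twice. First, it shows that constantly many steps suffice on sketches of constant sparsity that are slightly too tall. Second, it lets us simulate those steps after the sketches have been compressed to the optimal height.

Several ingredients come from earlier work.

- Sketched preconditioners are used in the iterative Hessian sketch [PW16]. Sketched gradients or subproblems of growing size appear in [WOX22, CXY25], which study Euclidean error.
- In statistics, the bias of least squares is a known obstacle to estimating linear functionals [CKR23], and online gradient descent is known to avoid it [ABG25].
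- Medians of *independent* estimates are classical [AMS96, CCF02]. We handle dependent iterates by a Peierls-type counting argument.
- Our tensor blocks are recursive TensorSketches [Pag13, ANW14, AKK+20].

Below, $\omega\in(2,3)$ is any exponent for which $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations.

**Theorem 1.1 (Optimal row count in input-sparsity time).** *Fix $\gamma\in(0,1)$ and $c\ge1$. For $n\ge d\ge2$ and $\epsilon\in(0,1)$, there are a distribution over $S\in\mathbb R^{m\times n}$ with*
$$m=O(\epsilon^{-2}d\log d)$$
*and a decoder reading only $(SA,Sb)$ with the following property. For every $A$ of full column rank and every $b$, the output satisfies (1) with probability at least $1-d^{-c}$. Given any fixed $a$, the decoder also achieves (2) with this probability. Sketching and decoding together take time*
$$O(\mathrm{nnz}(A)+n+d^\omega+\epsilon^{-2}d^{2+\gamma}).$$
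*The hidden constants depend only on $\gamma$, $c$ and $\omega$.*

**Theorem 1.2 (Tensors of every order, and ridge regression).** *Let $q\ge1$, $1\le d_0\le d$, $\epsilon\in(0,1)$ and $\delta\in(0,0.1)$. There is a distribution over $S\in\mathbb R^{m\times n^q}$ with*
$$m=O(\epsilon^{-2}d_0\log(1/\delta)+d_0\log d)$$
*and the following properties.*

*Let $A\in\mathbb R^{n^q\times d}$, $b\in\mathbb R^{n^q}$ and $\lambda\ge0$. Suppose $\Sigma=A^\top A+\lambda I$ is invertible and $\mathrm{tr}(A^\top A\Sigma^{-1})\le d_0$, and put $x^*=\Sigma^{-1}A^\top b$. For any fixed $a$, a decoder given $(SA,Sb,\lambda,a)$ achieves*
$$|\mathrm{est}(a)-\langle a,x^*\rangle|\le\frac{\epsilon}{\sqrt{d_0}}\,\|\Sigma^{-1/2}a\|_2\,\|Ax^*-b\|_2 \tag{3}$$
*with probability at least $1-\delta$, in time $O(md+d^\omega\log^2(d/\delta))$.*

*The vector $S(v_1\otimes\cdots\otimes v_q)$ can be computed in time*
$$O\Big(\log(d/\delta)\sum_i\mathrm{nnz}(v_i)+q^2m\log(qm)\Big).$$
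*For a general vector $u$, computing $Su$ takes time $O(q\log(d/\delta)\,\mathrm{nnz}(u)+m)$.*

**Theorem 1.3 (SRHT).** *Let $n$ be a power of two, $\epsilon\in(0,1)$ and $\delta\in(0,0.1)$. Let $S$ be an SRHT with a suitable $m=O(\epsilon^{-2}d\log(n/\delta)\log(1/\delta))$, and let $A$ have full column rank. From $(SA,Sb)$ one can compute, in time $O(md+d^\omega\log^2(d/\delta))$, a single vector $x'$ with the following property. For every fixed $a$, the estimate $\langle a,x'\rangle$ satisfies (2) with probability at least $1-\delta$.*

**Remark 1.4.** For $\epsilon\le1/20$, $\delta\le 1/100$ and large $n$, every oblivious sketch with any decoder needs $\Omega(\epsilon^{-2}d\log(d/\delta))$ rows for (1) (Proposition D.1). Theorem 1.1 meets this bound. So does Theorem 1.2, for every $q$, with $\lambda=0$, $d_0=d$ and $\delta/d$ in place of $\delta$.

For constant $\epsilon$, Theorem 1.1 runs in time $O(\mathrm{nnz}(A)+n+d^\omega)$. This matches the time of [CDDR24] for approximating only the regression *cost* to a constant factor.

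In Theorems 1.1 and 1.2 the sketch and the iterates are independent of $a$, but the final median uses $a$. For (1) this is a coordinate-wise median. Only Theorem 1.3 gives one vector that works for a direction unknown to the decoder.

**Roadmap.** Section 2 collects notation and known tools. Section 3 proves the core lemma and analyzes the two levels of the sketch. Section 4 proves Theorem 1.1, and Section 5 concludes. The remaining results are proved in the appendix.

## 2 Preliminary

We write $\|\cdot\|$ for the spectral norm and $t_+=\max\{t,0\}$. For a random vector or scalar, $\|X\|_{L^p}=(\mathbb E\|X\|_2^p)^{1/p}$. Medians are taken over an odd number of values. Arithmetic operations and hash evaluations have unit cost. Throughout, $\rho:=10^{-3}$.

For an instance $(A,b,\lambda)$, let
$$\Sigma=A^\top A+\lambda I,\qquad x^*=\Sigma^{-1}A^\top b,\qquad r=b-Ax^*,\qquad U=A\Sigma^{-1/2}.$$
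Then $\|U\|\le1$ and $d_\lambda:=\|U\|_F^2=\mathrm{tr}(A^\top A\Sigma^{-1})\le d$. If $\lambda=0$, then $\|\Sigma^{-1/2}a\|_2\le\|a\|_2\|A^\dagger\|$.

For a sketching matrix $B$, define
$$G(B)=(BA)^\top BA+\lambda I,\qquad \phi(B,x)=(BA)^\top(Bb-BAx)-\lambda x,$$
$$\Delta(B)=U^\top(B^\top B-I)U,\qquad \xi(B)=U^\top(B^\top B-I)r.$$
The decoder can compute $G$ and $\phi$; we use $\Delta$ and $\xi$ only in the analysis. From $A^\top r=\lambda x^*$ and $U^\top U+\lambda\Sigma^{-1}=I$ we get
$$\begin{aligned}\Sigma^{-1/2}G(B)\Sigma^{-1/2}&=I+\Delta(B),\\ \Sigma^{-1/2}\phi(B,x)&=\xi(B)-(I+\Delta(B))\,\Sigma^{1/2}(x-x^*).\end{aligned} \tag{4}$$

### 2.1 Subspace embeddings and second-moment embeddings

**Definition 2.1.** A matrix $B$ *embeds* a subspace $V$ if $|\|Bu\|_2^2-\|u\|_2^2|\le\rho\|u\|_2^2$ for all $u\in V$.

If $B$ embeds the span of $b$ and the columns of $A$, then $\|\Delta(B)\|\le\rho$ and $\|\xi(B)\|_2\le\rho\|r\|_2$.

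**Definition 2.2 (Second-moment part of OCE [SY21]).** A random matrix $B$ is a *$\nu$-OCE$_2$* if, for all fixed $g,h$,
$$\|\langle Bg,Bh\rangle-\langle g,h\rangle\|_{L^2}\le\nu\|g\|_2\|h\|_2.$$

For such a $B$ and a fixed unit vector $v$, we have
$$\|\Delta(B)v\|_{L^2}\le\nu\sqrt{d_\lambda},\qquad \|\langle v,\xi(B)\rangle\|_{L^2}\le\nu\|r\|_2,\qquad \|\xi(B)\|_{L^2}\le\nu\sqrt{d_\lambda}\|r\|_2. \tag{5}$$
The first and third bounds follow by summing squares over the columns of $U$.

### 2.2 Sketching matrices

**Definition 2.3 (CountSketch [CCF02] and OSNAP [NN13]).** A *CountSketch* has independent columns, each consisting of one random sign in a uniformly random row. An *OSNAP* with $k$ rows and sparsity $s$ stacks $s$ independent CountSketches with $k/s$ rows each, scaled by $s^{-1/2}$.

With $k$ rows, both estimate $\langle g,h\rangle$ without bias and with variance at most $2\|g\|_2^2\|h\|_2^2/k$. Each is therefore a $\sqrt{2/k}$-OCE$_2$.

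**Lemma 2.4 ([NN13], [CDDR24]).** *Fix $\gamma,c>0$. There is a constant $C$ such that, for all large $d$, an OSNAP embeds any fixed subspace of dimension at most $d+1$ with probability at least $1-d^{-c-2}$ in each of the following cases:*

1. *$s$ is a suitable constant and $k\ge Cd^{1+\gamma}$ [NN13];*
2. *$s=\lceil C\log^4d\rceil$ and $k\ge Cd$ [CDDR24].*

**Definition 2.5 (SRHT, as in [SYYZ23]).** An *SRHT* is $S=m^{-1/2}PHD$. Here $H$ is the $\pm1$ Walsh–Hadamard matrix, $D$ is diagonal with independent random signs, and $P$ samples $m$ rows independently and uniformly.

### 2.3 Probability tools

**Lemma 2.6 ([Pin94, Theorem 4.1]).** *Let $X_1,\dots,X_k$ be independent centered Euclidean vectors with $\|X_i\|_2\le M$ and $\mathbb E\|X_i\|_2^2\le V$. For $p\ge2$,*
$$\Big\|\frac1k\sum_iX_i\Big\|_{L^p}=O\big(\sqrt{pV/k}+pM/k\big).$$

**Lemma 2.7 (Matrix Chernoff [Tro12]).** *Let $X$ be a sum of independent $d\times d$ matrices $X_j$ with $0\preceq X_j\preceq MI$. Let $\mu_{\min},\mu_{\max}$ be the extreme eigenvalues of $\mathbb EX$. For $t\in[0,1]$, the spectrum of $X$ lies in $[(1-t)\mu_{\min},(1+t)\mu_{\max}]$ except with probability $2d\exp(-t^2\mu_{\min}/(3M))$.*

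**Lemma 2.8 ([Tro11, Lemma 3.3]).** *If $V\in\mathbb R^{n\times k}$ has orthonormal columns, then with probability at least $1-\delta$ every row of $HDV$ has norm at most $\sqrt k+\sqrt{8\log(n/\delta)}$.*

## 3 $\ell_\infty$ guarantee via the median of iterates

In a contracting recursion, one unusually bad step can spoil many later iterates. However, the probability of spoiling $\ell$ of them decays exponentially in $\ell$. This is enough for the median to concentrate.

**Lemma 3.1 (Core lemma).** *Let $p\ge2$, $\theta\ge1$, $0<\kappa\le1/24$ and $\sigma\ge0$. Let $T\ge1$ be an integer and let $L$ be odd. Consider*
$$e_t=M_te_{t-1}+\zeta_t,\qquad t=1,\dots,T+L,$$
*where $e_0$ is deterministic and the pairs $(M_t,\zeta_t)$ are independent of each other. Suppose that for all $t$ and all fixed unit vectors $v$,*
$$\|M_t^\top v\|_{L^p}\le\kappa/\theta,\qquad \|\langle v,\zeta_t\rangle\|_{L^p}\le\kappa\sigma\theta^{(T-t)_+},\qquad \|e_0\|_2\le\sigma\theta^T.$$
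*Then for every fixed unit vector $v$,*
$$\Pr\Big[\big|\operatorname*{med}_{T<t\le T+L}\langle v,e_t\rangle\big|>\sigma\Big]\le(12\kappa)^{pL/2}.$$

*Proof.* The case $\sigma=0$ is trivial. Put $\zeta_1'=M_1e_0+\zeta_1$, and $\zeta_s'=\zeta_s$ for $s>1$. For every unit vector $w$,
$$\|\langle w,\zeta'_s\rangle\|_{L^p}\le2\kappa\sigma\theta^{(T-s)_+}.$$
For an integer interval $I=[s,t]$ with $s\ge1$ and $T<t\le T+L$, define
$$Z_I=\langle M_{s+1}^\top\cdots M_t^\top v,\ \zeta_s'\rangle .$$
Then $\langle v,e_t\rangle=\sum_{s=1}^tZ_{[s,t]}$, and $Z_I$ depends only on the pairs indexed by $I$. Moreover,
$$\|Z_I\|_{L^p}\le(\kappa/\theta)^{t-s}\cdot2\kappa\sigma\theta^{(T-s)_+}\le2\kappa^{|I|}\sigma,$$
where the first step uses independence, one factor at a time, and the second uses $(T-s)_+\le t-s$.

Call $I$ *bad* if $|Z_I|>2^{-|I|}\sigma$. By Markov's inequality,
$$\Pr[I\text{ is bad}]\le(4\kappa)^{p|I|}.$$
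For disjoint intervals these events are independent.

Call a time $t\in(T,T+L]$ *bad* if $|\langle v,e_t\rangle|>\sigma$. Since $\sum_{\ell\ge1}2^{-\ell}=1$, every bad time is the right endpoint of a bad interval.

If the median exceeds $\sigma$ in absolute value, more than $L/2$ times are bad. Take the last bad time and a bad interval $[s,t]$ ending there. Repeat with the last bad time before $s$, and continue until none is left. This gives disjoint bad intervals that cover all bad times, so their total length $\ell$ exceeds $L/2$.

Such a family is determined by its set of right endpoints and its ordered list of lengths. Hence there are at most $2^L2^{\ell-1}\le8^\ell/2$ families of total length $\ell$. The failure probability is at most
$$\frac12\sum_{\ell>L/2}8^\ell(4\kappa)^{p\ell}\le\frac12\sum_{\ell>L/2}(12\kappa)^{p\ell}\le(12\kappa)^{pL/2},$$
where the first step uses $8\le3^p$ and the second uses $(12\kappa)^p\le1/4$. ∎

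For the rest of this section, $\lambda=0$ and $d$ is large in terms of $\gamma$ and $c$. Set
$$\eta=\frac{\epsilon}{2\sqrt d},\qquad \sigma=\eta\|r\|_2,$$
and let $V$ be the span of $b$ and the columns of $A$.

### 3.1 First level: constant sparsity and constantly many steps

Let $T_1=\lceil4(c+3)/\gamma\rceil$, let $L_1$ be the least odd integer that is at least $8(c+2)/\gamma$, and put $K=T_1+L_1$. Draw independent OSNAPs
$$R_0,\ R_1,\widehat R_1,\ \dots,\ R_K,\widehat R_K$$
as in Lemma 2.4(1). Each has $k=\Theta(\eta^{-2}d^\gamma)$ rows, with $k\ge\eta^{-2}d^\gamma$. Set $\widehat R_0=R_0$.

Starting from $y_{-1}=0$, define $y_0,\dots,y_K$ by
$$G(\widehat R_j)(y_j-y_{j-1})=\phi(R_j,y_{j-1}). \tag{6}$$
Write $f_j=\Sigma^{1/2}(y_j-x^*)$, $\Delta_j=\Delta(R_j)$, $\widehat\Delta_j=\Delta(\widehat R_j)$ and $\xi_j=\xi(R_j)$. By (4),
$$(I+\widehat\Delta_j)f_j=(\widehat\Delta_j-\Delta_j)f_{j-1}+\xi_j. \tag{7}$$
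For $j=0$ the first term on the right vanishes.

Call a first-level matrix $R$ *regular* if it embeds $V$ and $\|\xi(R)\|_2\le d^{c+2}\sigma$.

**Lemma 3.2.** *All first-level matrices are regular with probability $1-O(d^{-c-2})$. Conditioned on this event,*
$$\|f_j\|_2\le\min\{\|r\|_2,\ 2d^{c+2}\sigma\}\qquad(0\le j\le K), \tag{8}$$
*and for each fixed unit vector $v$ we have $|\operatorname{med}_{T_1<j\le K}\langle v,f_j\rangle|\le\sigma$ except with probability $d^{-c-2}$.*

*Proof.* The first claim follows from Lemma 2.4(1) and Markov's inequality, since (5) gives $\|\xi(R)\|_{L^2}\le\sqrt{2d}\,\sigma$. On this event, (7) gives $(1-\rho)\|f_0\|_2\le\|\xi_0\|_2$ and, for $j\ge1$,
$$(1-\rho)\|f_j\|_2\le2\rho\|f_{j-1}\|_2+\|\xi_j\|_2.$$
By induction $\|f_j\|_2\le2\max_i\|\xi_i\|_2$, which proves (8).

Regularity is a separate condition on each matrix. Conditioning on it therefore preserves independence, and it at most doubles the second moments in (5). Fix $R_0$ as well. For $j\ge1$, equation (7) reads $f_j=M_jf_{j-1}+\zeta_j$, where
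$$M_j=(I+\widehat\Delta_j)^{-1}(\widehat\Delta_j-\Delta_j),\qquad \zeta_j=(I+\widehat\Delta_j)^{-1}\xi_j.$$
For a unit vector $v$, the vector $w=(I+\widehat\Delta_j)^{-1}v$ has norm at most $2$ and is independent of $R_j$. Also,
$$M_j^\top v=(I+\widehat\Delta_j)^{-1}\widehat\Delta_jv-\Delta_jw,\qquad \langle v,\zeta_j\rangle=\langle w,\xi_j\rangle.$$
Using (5) with $\nu=2/\sqrt k$ yields
$$\|M_j^\top v\|_{L^2}\le8\sqrt{d/k}\le4d^{-\gamma/2},\qquad \|\langle v,\zeta_j\rangle\|_{L^2}\le4d^{-\gamma/2}\sigma.$$

Apply Lemma 3.1 with $p=2$, $\theta=d^{\gamma/4}$ and $\kappa=4d^{-\gamma/4}$. The initial condition holds by (8), because $\theta^{T_1}\ge d^{c+3}$. For large $d$, the failure probability is at most $(48d^{-\gamma/4})^{L_1}\le d^{-\gamma L_1/8}\le d^{-c-2}$. ∎

### 3.2 Second level: compressing to the optimal row count

The first level has too many rows. We compress it and recover all the $y_j$ together, treating (6) as one block-bidiagonal linear system.

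Draw the following independent matrices, each with $k$ columns:

- an OSNAP $Q$ as in Lemma 2.4(2), with $\Theta(d+\eta^{-2}/d)$ rows and at least $\eta^{-2}/d$ rows;
- CountSketches $B_1,\dots,B_{T_2+L_2}$, each with $k'=\lceil(8(K+1)/(\rho\eta))^2\rceil$ rows.

Here $T_2=\lceil\log_2(6\sqrt{K+1}\,d^{c+2})\rceil$, and $L_2$ is the least odd integer that is at least $(c+2)\log_2d$.

**The sketch.** The matrix $S$ stacks $QR_0$ and all the products $B_tR_j$ and $B_t\widehat R_j$.

**The iteration.** Let $Y=G(QR_0)$, and let $x_0$ be the sketch-and-solve solution for $QR_0$. Set $z_j^{(0)}=x_0$ for $0\le j\le K$, and $z_{-1}^{(t)}=0$ for all $t$. For $t=1,\dots,T_2+L_2$ and $0\le j\le K$, compute
$$z_j^{(t)}=z_j^{(t-1)}+Y^{-1}\Big(\phi(B_tR_j,z_{j-1}^{(t-1)})-G(B_t\widehat R_j)\big(z_j^{(t-1)}-z_{j-1}^{(t-1)}\big)\Big). \tag{9}$$
This uses only $(SA,Sb)$.

**Lemma 3.3.** *Fix regular first-level matrices and a unit vector $v$. With probability $1-O(d^{-c-2})$, every $0\le j\le K$ satisfies*
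$$\Big|\operatorname*{med}_{T_2<t\le T_2+L_2}\big\langle v,\Sigma^{1/2}(z_j^{(t)}-y_j)\big\rangle\Big|\le\sigma.$$

*Proof.* For any matrices $B$ and $R$,
$$\begin{aligned}\Delta(BR)-\Delta(R)&=(RU)^\top(B^\top B-I)RU,\\ \xi(BR)-\xi(R)&=(RU)^\top(B^\top B-I)Rr.\end{aligned} \tag{10}$$

*Initialization.* By (10), $\|\xi(QR_0)-\xi_0\|_{L^2}\le2d\sigma$. So, except with probability $2d^{-c-2}$, the matrix $Q$ embeds $R_0V$ and $\|\xi(QR_0)\|_2\le2d^{c+2}\sigma$. Fix such a $Q$. Then $\|\Delta(QR_0)\|\le3\rho$, and $W=\Sigma^{1/2}Y^{-1}\Sigma^{1/2}$ satisfies
$$\|W-I\|\le4\rho,\qquad \|\Sigma^{1/2}(x_0-x^*)\|_2=\|W\xi(QR_0)\|_2\le4d^{c+2}\sigma. \tag{11}$$

*The recursion.* Let $\mathbf N(B)$ be the block-bidiagonal matrix whose $(j,j)$ block is $I+\Delta(B\widehat R_j)$ and whose $(j,j-1)$ block is $\Delta(BR_j)-\Delta(B\widehat R_j)$. Let
$$\boldsymbol\xi(B)=(\xi(BR_j))_{j=0}^K,\qquad f=(f_j)_{j=0}^K,\qquad \mathbf W=\mathrm{diag}(W,\dots,W).$$
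Equation (7) says that $\mathbf N(I)f=\boldsymbol\xi(I)$. Regularity gives $\|\mathbf N(I)-I\|\le3\rho$.

Put $e_t=(\Sigma^{1/2}(z_j^{(t)}-y_j))_{j=0}^K$. By (4), the iteration (9) becomes
$$e_t=(I-\mathbf W\mathbf N(B_t))e_{t-1}+\mathbf W\psi_t,$$
where
$$\psi_t=\boldsymbol\xi(B_t)-\boldsymbol\xi(I)-(\mathbf N(B_t)-\mathbf N(I))f.$$

*Moment bounds.* Let $u\in\mathbb R^{(K+1)d}$ be a unit vector. By (10), the vector $(\mathbf N(B_t)-\mathbf N(I))^\top u$ is a sum of at most $3(K+1)$ terms, each of $L^2$ norm at most $2\sqrt{d/k'}$. By (8) and (10), $\langle u,\psi_t\rangle$ is a sum of at most $4(K+1)$ terms, each of $L^2$ norm at most $2\|r\|_2/\sqrt{k'}$. Our choice of $k'$ therefore gives
$$\|(\mathbf N(B_t)-\mathbf N(I))^\top u\|_{L^2}\le\rho,\qquad\|\langle u,\psi_t\rangle\|_{L^2}\le\rho\sigma.$$
Since $\|I-\mathbf W\mathbf N(I)\|\le8\rho$ and $\|\mathbf W\|\le2$, we get
$$\|(I-\mathbf W\mathbf N(B_t))^\top u\|_{L^2}\le10\rho\le\frac1{48},\qquad\|\langle u,\mathbf W\psi_t\rangle\|_{L^2}\le\frac{\sigma}{24}.$$
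Finally, (8) and (11) give $\|e_0\|_2\le2^{T_2}\sigma$.

For each $j$, apply Lemma 3.1 with $p=2$, $\theta=2$ and $\kappa=1/24$ to the vector that has $v$ in block $j$ and zeros elsewhere. Each of these $K+1$ applications fails with probability at most $2^{-L_2}\le d^{-c-2}$. ∎

## 4 Putting the two levels together

*Proof of Theorem 1.1.* If $d$ is bounded in terms of $\gamma$ and $c$, use Theorem 1.2 with $q=1$, $\lambda=0$ and a small constant $\delta$. Its proof does not use Theorem 1.1. Otherwise use the sketch of Section 3.2 and return
$$\mathrm{est}(a)=\operatorname*{med}_{T_1<j\le K}\ \operatorname*{med}_{T_2<t\le T_2+L_2}\langle a,z_j^{(t)}\rangle.$$

*Accuracy.* For $a\ne0$, let $v=\Sigma^{-1/2}a/\|\Sigma^{-1/2}a\|_2$. A median moves by at most the largest change in its arguments. Hence Lemmas 3.2 and 3.3 give
$$|\mathrm{est}(a)-\langle a,x^*\rangle|\le2\sigma\|\Sigma^{-1/2}a\|_2\le\frac\epsilon{\sqrt d}\|a\|_2\|r\|_2\|A^\dagger\|$$
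except with probability $O(d^{-c-2})$. Let $x'_i$ be the estimate for the $i$-th standard basis vector. A union bound proves (1).

*Row count.* Since $K=O(1)$, we have
$$m=O(d+\eta^{-2}/d+k'\log d)=O(\epsilon^{-2}d\log d).$$

*Running time.* The first level consists of $O(1)$ matrices of constant sparsity, so it costs $O(\mathrm{nnz}(A)+n+kd)$. Applying the second level to the results costs $O(kd\log^4d)$. Forming and inverting $Y$ costs $O(d^\omega+\eta^{-2}d^{\omega-2})$. Each round of (9) consists of matrix-vector products and costs $O(k'd+d^2)$. The total is
$$O(\mathrm{nnz}(A)+n+d^\omega+\epsilon^{-2}d^{2+\gamma}\log^4d).$$
Running the construction with $\gamma/2$ absorbs the logarithms. ∎

## 5 Conclusion

The $\ell_\infty$ guarantee can be obtained with the optimal number of rows and with constant work per nonzero entry of the input, plus terms independent of $n$. The core lemma needs only second moments, which also gives optimal sketches for tensors of every order.

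Two questions remain open. We do not know whether the factor $d^\gamma$ in Theorem 1.1 can be removed while keeping the $O(\mathrm{nnz}(A))$ term. We also do not know whether some decoder reaches the optimal row count on the SRHT of Definition 2.5.

# Appendix

**Roadmap.** Appendix A shows that second-moment embeddings alone give the $\ell_\infty$ guarantee, with no subspace embedding assumption. Appendix B applies this to tensors. Appendix C treats SRHT, and Appendix D proves the lower bound.

## A $\ell_\infty$ guarantee without a subspace embedding

Here $\lambda\ge0$ is arbitrary. Let $J=\lceil C\log(d/\delta)\rceil$ for a large absolute constant $C$. Given matrices $Q_1,\dots,Q_J$, let $\overline Q$ be their stack, scaled by $J^{-1/2}$.

### A.1 A preconditioner from second moments

The average $G(\overline Q)$ may have large outlying eigenvalues. We remove them with a fixed-point iteration in the style of Maronna's scatter estimator [Mar76].

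**Lemma A.1.** *Let $Q_1,\dots,Q_J$ be independent, with $\|\Delta(Q_j)v\|_{L^2}\le\rho$ for all unit $v$. From the matrices $G(Q_j)$ one can compute a matrix $Y$ in time $O(d^\omega\log^2(d/\delta))$ such that, with probability at least $1-\delta$,*
$$0.99\,\Sigma\preceq Y\preceq1.01\,\Sigma\qquad\text{and}\qquad G(\overline Q)\succeq0.99\,\Sigma.$$

*Proof.* For $X\succeq0$ and $Z\succ0$, the parallel sum [AD69] is $X:Z=Z-Z(X+Z)^{-1}Z$. Equivalently,
$$v^\top(X:Z)v=\min_u\{u^\top Xu+(v-u)^\top Z(v-u)\}.$$
So $X:Z$ is monotone in $Z$, lies below both $X$ and $Z$, and satisfies $X:(tZ)\preceq t(X:Z)$ for $t\ge1$.

Write $G_j=G(Q_j)$ and define
$$F(Z)=\frac1J\sum_jG_j:(1000Z),\qquad Y_0=G(\overline Q),\qquad Y_{i+1}=F(Y_i).$$
Output $Y=Y_{i_0+1}$, where $i_0=\lceil\log_2(d/\delta)\rceil$. This takes the stated time.

The construction commutes with congruence, so in the analysis we may take $\Sigma=I$ and $G_j=I+\Delta(Q_j)$. Then $\|\mathbb EG_j-I\|\le\rho$ and $\mathbb EG_j^2\preceq(1+\rho)^2I$. For $\tau>0$,
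$$G_j-G_j^2/\tau\preceq G_j:(\tau I)\preceq G_j.$$
For $\tau\in\{500,4000\}$, the mean of $G_j:(\tau I)$ thus lies between $0.996I$ and $1.001I$. The matrix itself lies between $0$ and $4000I$.

By Lemma 2.7, and by Markov's inequality for $\mathrm{tr}\,Y_0$, with probability at least $1-\delta$ we have
$$F(I/2)\succeq0.99I,\qquad F(4I)\preceq1.01I,\qquad Y_0\preceq(4d/\delta)I.$$
The rest of the argument is deterministic. We have $Y_0\succeq F(I/2)$, and monotonicity gives $Y_i\succeq0.99I$ for all $i$. If $Y_i\preceq tI$ with $t\ge4$, then
$$Y_{i+1}\preceq(t/4)F(4I)\preceq(t/2)I.$$
Hence $Y_{i_0}\preceq4I$, and so $Y\preceq F(4I)\preceq1.01I$. ∎

### A.2 The decoder

**Theorem A.2.** *Let $p\ge2$ and $\eta>0$. Put $T=\lceil\log_2(2d\delta^{-1/p})\rceil$, and let $L$ be the least odd integer that is at least $(2/p)\log_2(1/\delta)$. Let $Q_1,\dots,Q_J,B_1,\dots,B_{T+L}$ be independent. Suppose that for all unit $v$,*
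$$\|\Delta(Q_j)v\|_{L^2}\le\rho,\qquad\|\langle v,\xi(\overline Q)\rangle\|_{L^p}\le\eta\sqrt d\,\|r\|_2,$$
$$\|\Delta(B_t)v\|_{L^p}\le\rho,\qquad\|\langle v,\xi(B_t)\rangle\|_{L^p}\le\rho\eta\,2^{(T-t)_+}\|r\|_2.$$
*Take $Y$ from Lemma A.1, and set*
$$x_0=G(\overline Q)^{-1}(\overline QA)^\top\overline Qb,\qquad x_t=x_{t-1}+Y^{-1}\phi(B_t,x_{t-1}).$$
*Then for every fixed $a$, with probability at least $1-3\delta$,*
$$\Big|\operatorname*{med}_{T<t\le T+L}\langle a,x_t\rangle-\langle a,x^*\rangle\Big|\le\eta\,\|\Sigma^{-1/2}a\|_2\|r\|_2.$$

*Proof.* Let $\sigma=\eta\|r\|_2$ and $e_t=\Sigma^{1/2}(x_t-x^*)$. The triangle inequality in $L^{p/2}$ gives $\|\xi(\overline Q)\|_{L^p}\le d\sigma$. With probability at least $1-2\delta$, therefore, the conclusion of Lemma A.1 holds and $\|\xi(\overline Q)\|_2\le d\delta^{-1/p}\sigma$. Fix such $Q_1,\dots,Q_J$.

By (4), $e_0=(I+\Delta(\overline Q))^{-1}\xi(\overline Q)$, so $\|e_0\|_2\le2^T\sigma$. The matrix $W=\Sigma^{1/2}Y^{-1}\Sigma^{1/2}$ satisfies $\|W-I\|\le0.011$. Again by (4),
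$$e_t=M_te_{t-1}+W\xi(B_t),\qquad M_t=I-W-W\Delta(B_t).$$
For unit $v$,
$$\|M_t^\top v\|_{L^p}\le0.011+2\rho\le\frac1{48},\qquad \|\langle v,W\xi(B_t)\rangle\|_{L^p}\le\frac{\sigma\,2^{(T-t)_+}}{24}.$$
Apply Lemma 3.1 with $\theta=2$ and $\kappa=1/24$ in the direction of $\Sigma^{-1/2}a$. It fails with probability at most $2^{-pL/2}\le\delta$. ∎

**Corollary A.3.** *Suppose an $O(k^{-1/2})$-OCE$_2$ with $k$ rows is available for all $k$ above an absolute constant. Then a stack of $O(\log(d/\delta))$ independent such matrices achieves (3), with the row count, success probability and decoding time of Theorem 1.2.*

*Proof.* Use Theorem A.2 with $p=2$, $\eta=\epsilon/\sqrt{d_0}$ and $\delta/3$ in place of $\delta$. For a large constant $C'$, give each $Q_j$ a total of $\lceil C'(d_0+\eta^{-2}/d)\rceil$ rows, and give $B_t$ a total of $\lceil C'(d_0+\eta^{-2}4^{-(T-t)_+})\rceil$ rows. The hypotheses follow from (5), since $\xi(\overline Q)$ is the average of the $\xi(Q_j)$.

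Summing the geometric series gives
$$m=O\big(d_0\log(d/\delta)+\eta^{-2}\log(1/\delta)\big).$$
Forming the $G(Q_j)$ costs $O(Jd^\omega+J\eta^{-2}d^{\omega-2})=O(Jd^\omega+md)$. The iteration costs $O(md+(T+L)d^2)$. ∎

## B Tensor regression of every order with $\ell_\infty$ guarantee

A degree-two TensorSketch [Pag13] with $\ell$ rows is the linear map
$$\mathcal T(\mathbf e_i\otimes\mathbf e_j)=\chi_i\tau_j\,\mathbf e_{(h_1(i)+h_2(j))\bmod\ell},$$
where the signs $\chi_i,\tau_j$ and the hash values are independent and uniform. The vector $\mathcal T(y\otimes v)$ is a cyclic convolution of two CountSketches. It can be computed in time $O(\mathrm{nnz}(y)+\mathrm{nnz}(v)+\ell\log\ell)$.

Take independent maps $\mathcal T_1,\dots,\mathcal T_q$ with $qk$ rows, and $\mathcal T_{q+1}$ with $k$ rows. Define $B\in\mathbb R^{k\times n^q}$ by
$$y_0=1,\qquad y_i=\mathcal T_i(y_{i-1}\otimes v_i),\qquad B(v_1\otimes\cdots\otimes v_q)=\mathcal T_{q+1}(y_q\otimes1).$$
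The next lemma is a version of the second-moment bounds in [ANW14, AKK+20]. We include its short proof.

**Lemma B.1.** *For $k\ge18$, the matrix $B$ is a $(6/\sqrt k)$-OCE$_2$.*

*Proof.* Consider one map $\mathcal T$. For $u=(i,j)$, write $s_u=\chi_i\tau_j$ and let $h(u)$ be its row. Then
$$Z:=\|\mathcal Tx\|_2^2-\|x\|_2^2=\sum_{u\ne u'}x_ux_{u'}s_us_{u'}\mathbf 1[h(u)=h(u')]$$
has mean zero. Each collision has probability $1/\ell$, and each product of signs has expectation $0$ or $1$. Therefore
$$\mathbb EZ^2\le\frac1\ell\,\mathbb E\Big(\sum_{i,j}|x_{ij}|\chi_i\tau_j\Big)^4\le\frac9\ell\|x\|_2^4.$$
The last step applies $\mathbb E(\sum_ic_i\chi_i)^4\le3\|c\|_2^4$ to each family of signs, with Minkowski's inequality in between.

Thus $\mathbb E\|\mathcal Tx\|_2^2=\|x\|_2^2$ and $\mathbb E\|\mathcal Tx\|_2^4\le(1+9/\ell)\|x\|_2^4$. Both statements pass to $\mathcal T\otimes I$, by summing over slices and using the triangle inequality in $L^2$. The matrix $B$ is a product of independent maps of this form. So for unit $x$,
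$$\mathbb E(\|Bx\|_2^2-1)^2\le\Big(1+\frac9{qk}\Big)^q\Big(1+\frac9k\Big)-1\le e^{18/k}-1\le\frac{36}k.$$
For unit vectors $g,h$, polarization bounds the $L^2$ error of $\langle Bg,Bh\rangle$ by
$$\frac14\cdot\frac6{\sqrt k}\big(\|g+h\|_2^2+\|g-h\|_2^2\big)=\frac6{\sqrt k}.\qquad∎$$

*Proof of Theorem 1.2.* Combine Corollary A.3 and Lemma B.1. A block with $k$ rows is applied to a tensor product in time $O(\sum_i\mathrm{nnz}(v_i)+q^2k\log(qk))$. Each column of a block has exactly one nonzero entry, which can be found in time $O(q)$. Summing over the $O(\log(d/\delta))$ blocks gives both sketching times. ∎

## C SRHT

### C.1 The iterative decoder succeeds

*Proof of Theorem 1.3.* Put $\Lambda=\log(n/\delta)$, $\eta=\epsilon/\sqrt d$ and $p=2\log_2(1/\delta)$. In Theorem A.2 we then have $L=1$, $T=O(\log2d)$ and $p\le J=O(p\log2d)$. Since $L=1$, the output is the single vector $x'=x_{T+1}$.

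Let $w_i^\top$ be the $i$-th row of $HDU$, and let $z=HDr$. By Lemma 2.8, with probability at least $1-2\delta$,
$$\max_i\|w_i\|_2^2\le\Gamma=O(d+\Lambda),\qquad\max_iz_i^2=O(\Lambda)\|r\|_2^2.$$
Fix such a $D$. The rows of $S$ are now independent. For a uniform index $i$, we have $\mathbb Ew_iw_i^\top=I$ and $\mathbb Ew_iz_i=U^\top r=0$.

Let $B$ be a group of $k$ rows of $S$, rescaled by $\sqrt{m/k}$, and let $v$ be a unit vector.

- The vector $\Delta(B)v$ averages $k$ independent centered vectors $w_i\langle w_i,v\rangle-v$. These have norm at most $2\Gamma$ and second moment at most $\Gamma$.
- The scalar $\langle v,\xi(B)\rangle$ averages $k$ independent centered scalars $\langle v,w_i\rangle z_i$. These have size $O(\sqrt{\Gamma\Lambda})\|r\|_2$ and second moment $O(\Lambda)\|r\|_2^2$.

For $p'\ge2$ and $k\ge p'\Gamma$, Lemma 2.6 gives
$$\|\Delta(B)v\|_{L^{p'}}=O\big(\sqrt{p'\Gamma/k}\big),\qquad\|\langle v,\xi(B)\rangle\|_{L^{p'}}=O\big(\sqrt{p'\Lambda/k}\big)\|r\|_2.$$

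For a large constant $C'$, split $S$ into groups $Q_j$ of $\lceil C'(\Gamma+\epsilon^{-2}\Lambda)\rceil$ rows and groups $B_t$ of $\lceil C'p(\Gamma+\Lambda\eta^{-2}4^{-(T-t)_+})\rceil$ rows. Use $p'=2$ for each $Q_j$, and $p'=p$ for $\overline Q$ and each $B_t$. All hypotheses of Theorem A.2 then hold.

Since $\log2d=O(\min\{d,\Lambda\})$, the total row count is
$$O\big(p\log(2d)(\Gamma+\epsilon^{-2}\Lambda)+p\Lambda\eta^{-2}\big)=O(\epsilon^{-2}d\Lambda p).$$
The decoding time is bounded as in Corollary A.3. The failure probability is at most $5\delta$, and rescaling $\delta$ completes the proof. ∎

### C.2 Sketch-and-solve fails

**Proposition C.1.** *There are constants $c_0,C_0>0$ with the following property. Let $d$ be a large power of two, $n=2d$, and $C_0d\log d\le m\le c_0d^{3/2}$. There is an instance with $\|A^\dagger\|=1$ and $\|r\|_2=\sqrt2$ on which sketch-and-solve with an $m$-row SRHT satisfies*
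$$|x'_d-x^*_d|\ge\tfrac18(d/m)^2$$
*with probability at least $0.9$.*

For constant $\epsilon$ and $m=\Theta(d\log^3n)$, this error is $\Omega(\log^{-6}d)$. The guarantee (2) would require $O(d^{-1/2})$.

*Proof.* Index the coordinates by $(v,i)\in\mathbb F_2^{\log_2d}\times\mathbb F_2$. The first $d-1$ columns of $A$ are the vectors $\mathbf e_{(v,0)}$ with $v\ne0$. The last column is $\mathbf e_{(0,0)}+\mathbf e_{(0,1)}$, and $b=\mathbf e_{(0,0)}-\mathbf e_{(0,1)}$. Thus $x^*=0$.

*An exact formula.* Let $(j_k,i_k)$ be the $k$-th sampled row. Put $N_j=|\{k:j_k=j\}|$ and $\mu=m/d$. With probability at least $0.99$, all $N_j$ are positive.

The first $d-1$ columns of $SA$ span the space $\{(\varphi(j_k))_k:\sum_j\varphi(j)=0\}$. Let $\Pi$ project onto its orthogonal complement. Up to a common factor, $S\mathbf e_{(0,0)}$ and $S\mathbf e_{(0,1)}$ are the all-ones vector $\mathbf 1$ and a uniform sign vector $\tau$ independent of the $j_k$. Eliminating the first $d-1$ variables gives
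$$x'_d=\frac{\|\Pi\mathbf 1\|_2^2-\|\Pi\tau\|_2^2}{\|\Pi(\mathbf 1+\tau)\|_2^2}. \tag{12}$$
The denominator is at most $4m$, and it is nonzero whenever the numerator is.

Given the $j_k$, with all $N_j>0$, the variable $\|\Pi\tau\|_2^2$ has mean $m-d+1$ and variance at most $2d$. So it is at least $m-d-10\sqrt d$ with probability at least $0.98$. By Cauchy–Schwarz,
$$\|\Pi\mathbf 1\|_2^2=\min\Big\{\sum_jN_j\psi_j^2:\sum_j\psi_j=d\Big\}=\frac{d^2}{\sum_jN_j^{-1}}.$$

*The harmonic mean.* Let $u_j=N_j/\mu-1$, $h(u)=u^2-u^3+u^4-u^5$ and $F=\sum_jh(u_j)$. We have $\sum_ju_j=0$, and $1/(1+u)\ge1-u+h(u)$ for $u>-1$. Hence
$$\frac\mu d\sum_jN_j^{-1}\ge1+\frac Fd.$$
The binomial moment formulas give
$$\mathbb Eu_j^2=\frac{1-1/d}\mu,\qquad\mathbb Eu_j^3\le\frac1{\mu^2},\qquad\mathbb Eu_j^4\ge\frac{3(1-1/d)^2}{\mu^2},$$
and $\mathbb E|u_j|^i=O(\mu^{-i/2})$ for each fixed $i$. Therefore $\mathbb EF/d\ge\mu^{-1}+1.9\mu^{-2}$ for large $d$.

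Deleting sample $k$ changes $F$ by $h(u_{j_k})-h(u_{j_k}-1/\mu)$. Since $N_{j_k}\sim1+\mathrm{Bin}(m-1,1/d)$, this change has $L^2$ norm $O(\mu^{-3/2})$. The Efron–Stein inequality gives $\mathrm{Var}\,F=O(m/\mu^3)$. So $F/d$ has standard deviation $O(1/(\mu\sqrt d))=O(c_0\mu^{-2})$.

For small $c_0$, Chebyshev's inequality gives $F/d\ge\mu^{-1}+1.8\mu^{-2}$ with probability at least $0.98$. Then
$$\|\Pi\mathbf 1\|_2^2\le\frac m{1+\mu^{-1}+1.8\mu^{-2}}\le m-d-\frac{0.7d}\mu.$$
On the three events above, the numerator in (12) is at most $-0.7d/\mu+10\sqrt d\le-d/(2\mu)$. Dividing by $4m=4d\mu$ proves the claim. ∎

## D Lower bound for arbitrary decoders

For sketch-and-solve, [PSW17] gives the lower bound $\Omega(\min\{n,\epsilon^{-2}d\})$. A standard Bayesian argument supplies the logarithm and covers every decoder.

**Proposition D.1.** *Let $\epsilon\le1/20$, $\delta\le1/100$ and $n\ge C\epsilon^{-2}d\log(d/\delta)$ for a large absolute constant $C$. Suppose an oblivious $m$-row sketch, with a decoder reading $(S,SA,Sb)$, achieves (1) with probability $1-\delta$ on every instance of full column rank. Then $m=\Omega(\epsilon^{-2}d\log(d/\delta))$.*

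*Proof.* Let $\eta=\epsilon/\sqrt d$ and $m_0=\lfloor\eta^{-2}\ln(d/\delta)/1700\rfloor$, so that $d\le m_0\le n$. Suppose $m\le m_0$. Draw $A$, $\beta\in\mathbb R^d$ and $w\in\mathbb R^n$ with independent standard Gaussian entries, and set $b=A\beta+w$.

Standard Gaussian tail bounds show that, with probability at least $1-\delta$,
$$\|A^\dagger\|\le2/\sqrt n,\qquad\|r\|_2\le\|w\|_2\le2\sqrt n,\qquad\|x^*-\beta\|_\infty=\|A^\dagger w\|_\infty\le\eta.$$
So the decoder achieves $\|x'-\beta\|_\infty\le5\eta$ with probability at least $1-2\delta$.

Now fix $S$ and the decoder's random choices. Choose a matrix $\Omega$ with $m_0$ orthonormal rows whose span contains the rows of $S$, and reveal $A_1=\Omega A$ and $\Omega b$. The posterior of $\beta$ is Gaussian with covariance $(I+A_1^\top A_1)^{-1}$. Since $\mathbb E\|A_1\|\le2\sqrt{m_0}$, this covariance dominates $I/(17m_0)$ with probability at least $1/2$.

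In that case $\beta$ has, under the posterior, an independent additive component with law $\mathcal N(0,I/(17m_0))$. Condition on the other component. The coordinates of $\beta-x'$ are then independent, and each exceeds $5\eta$ in absolute value with probability at least
$$\Pr\big[|\mathcal N(0,1)|>5\eta\sqrt{17m_0}\big]\ge\tfrac12e^{-425\eta^2m_0}\ge\tfrac12(\delta/d)^{1/4}\ge8\delta/d.$$
The overall failure probability is thus at least $\frac12(1-e^{-8\delta})>2\delta$, a contradiction. ∎

## References

- [ABG25] B. Agrawalla, K. Balasubramanian, P. Ghosal. Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$. arXiv:2510.19734.
- [AD69] W. Anderson, R. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 1969.
- [AKK+20] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA 2020.
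- [AMS96] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. STOC 1996.
- [ANW14] H. Avron, H. Nguyen, D. Woodruff. Subspace embeddings for the polynomial kernel. NIPS 2014.
- [CCF02] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.
- [CDDR24] S. Chenakkod, M. Dereziński, X. Dong, M. Rudelson. Optimal embedding dimension for sparse subspace embeddings. STOC 2024.
- [CKR23] W. Chang, A. Kuchibhotla, A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.
- [CXY25] G.-Y. Chen, D.-Y. Xie, X. Yang. Sequential least-squares estimators with fast randomized sketching for linear statistical models. arXiv:2509.06856.
- [Mar76] R. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 1976.
- [NN13] J. Nelson, H. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. FOCS 2013.
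- [Pag13] R. Pagh. Compressed matrix multiplication. *ACM Trans. Comput. Theory*, 2013.
- [Pin94] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- [PSW17] E. Price, Z. Song, D. Woodruff. Fast regression with an $\ell_\infty$ guarantee. ICALP 2017.
- [PW16] M. Pilanci, M. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.
- [SY21] Z. Song, Z. Yu. Oblivious sketching-based central path method for linear programming. ICML 2021.
- [SYYZ23] Z. Song, M. Ye, J. Yin, L. Zhang. A nearly-optimal bound for fast regression with $\ell_\infty$ guarantee. ICML 2023; arXiv:2302.00248.
- [SZ26] Z. Song, L. Zhang. Hadamard flattening and Gaussian pooling sketch for least squares with coordinate-wise guarantee. Preprint, 2026. Cited from memory and not re-checked; no proof here depends on it.
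- [Tro11] J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [WOX22] R. Wang, Y. Ouyang, W. Xu. Iterative double sketching for faster least-squares optimization. ICML 2022.
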